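# Second order structure of martingale optimal transport and the dimension of the target

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the distance cost in $\mathbb R^d$, the kernels of an optimal martingale coupling have $d+1$ points when the target is atomic (Ghoussoub, Kim & Lim [8]), and may have $2d$ points when it has a density (De March [5]). We ask what happens in between.

We prove a second order structure theorem for the kernels that span $\mathbb R^d$. On their support, the Hessian $c_{xx}$ is dominated by an affine map, and the dimension of the target bounds the rank of the difference. For the costs $\pm|x-y|^p$, it follows that these kernels have exactly $d+1$ points whenever the target is carried by a set of zero length. Finite length is not enough. We also give a bound in the intermediate dimensions, and the exact maximal number of jump lengths for arbitrary targets. This number reaches $4d-1$ near $p=2$, which disproves a conjecture of [5].

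**Key words.** Martingale optimal transport, second order structure, Hausdorff measure, support.

## 1 Introduction

Martingale optimal transport arose in the model-free pricing of derivatives, see Beiglböck, Henry-Labordère & Penkner [2] and Galichon, Henry-Labordère & Touzi [7]. A martingale cannot move a point without splitting it, so a basic question is how many pieces an optimal coupling uses. On the line, Beiglböck & Juillet [3] and Hobson & Klimmek [9] showed that two destinations suffice for the distance cost. Lim [11] extended this to the minimization problem between radial marginals.

For general marginals in $\mathbb R^d$, Ghoussoub, Kim & Lim [8, Conjecture 2] conjectured that the minimizer of the distance cost is unique, and that its kernels sit on the vertices of a simplex. They proved this for atomic targets, for all power costs and both signs [8, Theorem 2.15]. De March [5] described the support through a first order condition: the gradient $c_x(x,\cdot)$ agrees on it with an affine map. His converse theorem produces optimal couplings with $2d$ points between marginals with densities. Recent work in higher dimension has concerned dual attainment [4] and stability [12]. We know of no general bound on the number of points for a singular, non-atomic target.

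This leads to our question: *how large must the target be for more than $d+1$ points to appear?* The first order condition does not involve the target, so we prove a second order condition which does. Consider the minimization of $\mathbb E|X-Y|$ in dimension $d\ge2$, with a target carried by a set $E$. For almost every kernel that spans $\mathbb R^d$, we obtain the following.

| Target | Number of destinations |
|---|---|
| $\mathcal H^1(E)=0$ | exactly $d+1$ |
| $\mathcal H^k(E)=0$, $k<d$ an integer | at most $d(d+1)/(d-k)$ |
| arbitrary | at most $2d$, and this is attained |

The first line holds for every power $p\neq2$ and both signs. For each $p$ it fails, for one of the two signs, when $E$ is a finite union of segments. The last line extends to an exact formula in $(d,p)$.

Three limitations should be stated. Kernels contained in a hyperplane are handled only under the hypotheses of Corollary 2.5, which gives the full conjecture of [8], with uniqueness, for targets of packing dimension below $1/d$. For the other sign, which includes the minimization of the distance, we do not know whether the threshold one can be raised. Finally, we do not claim that the intermediate bound is optimal.

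Section 2 contains the main results. Subsection 2.1 states and proves the structure theorem, and Subsections 2.2 to 2.4 apply it to targets of increasing size. The remaining proofs are in Section 3, and Section 4 gives a numerical example.

**Notation.** We write $\mathcal H^k$ for the Hausdorff measure, $\mathrm{Aff}_d$ for the affine maps of $\mathbb R^d$, and $\mathbb S_d$ for the symmetric matrices with their usual order. The canonical maps on $\mathbb R^d\times\mathbb R^d$ are $X,Y$, and $\kappa[f]:=\int f\,d\kappa$. An *affine relation* on a finite set is a signed measure on it which annihilates all affine functions. Density points refer to the Lebesgue measure. We use the elementary fact that $\mathcal H^k(E)=0$ implies $\mathcal H^{k+l}(E\times\mathbb R^l)=0$.

**The martingale optimal transport problem.** Let $\mu,\nu$ be probability measures on $\mathbb R^d$ in convex order. Let $\mathcal M(\mu,\nu)$ be the set of their couplings $\mathbb P=\mu(dx)\mathbb P_x(dy)$ such that $\mathbb P_x$ has barycenter $x$. A coupling is *optimal* if it maximizes $\mathbb P[c]$ over $\mathcal M(\mu,\nu)$. Given $\mathbb P$, set
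$$S_x:=\operatorname{supp}\mathbb P_x\setminus\{x\},\qquad G:=\{x:\ \mathbb P_x\text{ is not concentrated on a hyperplane}\}.$$
The elements of $S_x-x$ are the *jumps* at $x$. By the martingale property and separation,
$$x\in\operatorname{int}\operatorname{conv}S_x\quad\text{for }x\in G.\tag{1.1}$$

## 2 Main results

### 2.1 Second order structure theorem

The following conditions are in force throughout.

**Assumption 2.1.** The measure $\mu$ is absolutely continuous. The cost $c$ is continuous, and $\mathrm C^2$ on $\{X\ne Y\}$. Moreover $|c|\le a(X)+a'(Y)$ for some $a\in\mathbb L^1(\mu)$ and $a'\in\mathbb L^1(\nu)$.

**Theorem 2.2.** *Let $\mathbb P$ be optimal. For $\mu$-a.e. $x\in G$ there are $A_x\in\mathrm{Aff}_d$ and an affine map $B_x:\mathbb R^d\to\mathbb S_d$, measurable in $x$, with the following properties.*

(i) *For all $y\in S_x$, we have $c_x(x,y)=A_x(y)$ and $c_{xx}(x,y)\le B_x(y)$.*

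(ii) *There is a set $H_x$ of density one at $x$ such that, for all $y\in\mathbb R^d$,*
$$A_{x'}(y)=A_x(y)+B_x(y)(x'-x)+o(|x'-x|)\quad\text{as }x'\to x\text{ in }H_x.$$

(iii) *If $\nu(E)=1$ and $\mathcal H^k(E)=0$ for some integer $1\le k\le d$, then for $\mu$-a.e. $x\in G$,*
$$\operatorname{rank}\big(B_x(y)-c_{xx}(x,y)\big)<k\quad\text{for all }y\in S_x.$$

**Remark 2.3.** The equality in (i) is the first order condition of [5, Theorem 2.2]. On $G$, we obtain it without dual attainment or any hypothesis on irreducible components. Along a smooth branch $y=T(x)$, differentiating it gives
$$B_x(T)-c_{xx}=(c_{xy}-\nabla A_x)\nabla T,$$
which explains (iii). The analogous formula in classical transport is well known, see e.g. [13]. The proof below needs no regularity of the branches. It freezes the barycenter and applies the construction of Rockafellar and Rüschendorf [14, 15].

**Proof of Theorem 2.2.** We use the monotonicity principle of [3], in the general form of [1, Theorem 2.4]. It provides a Borel set $\Gamma$ with $\mathbb P[\Gamma]=1$ and the following property. Every finitely supported measure on $\Gamma$ maximizes the integral of $c$ among the finitely supported measures with the same marginals and the same conditional barycenters.

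Let $\Gamma_x:=\{y\in S_x:(x,y)\in\Gamma\}$. After removing a $\mu$-null set from $G$, we may assume that $\Gamma_x$ is dense in $S_x$ for all $x\in G$.

*Step 1: potentials.* Consider the countably many triples $j=(U,V,z)$, where $U$ is an open rational ball, $V$ is a finite union of such balls with $\overline U\cap\overline V=\emptyset$, and $z\in\mathbb Q^d$. Call $(x,\kappa)$ *admissible* for $j$ if $x\in U$ and $\kappa$ is a finitely supported probability on $\Gamma_x\cap V$ with barycenter $z$.

Permuting such measures $\kappa$ preserves the marginals and the conditional barycenters. Hence, for admissible pairs $(x_i,\kappa_i)_{0\le i\le n}$,
$$\sum_{i=0}^n\kappa_i\big[c(x_{i+1},\cdot)-c(x_i,\cdot)\big]\le0\quad\text{when }x_{n+1}=x_0.\tag{2.1}$$
Ignore the triples with no admissible pair. For the others, fix $(x_0,\kappa_0)$. For $x\in U$, let $\Phi_j(x)$ be the supremum of the sum in (2.1) over all admissible chains starting from this pair, with $x_{n+1}=x$.

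By (2.1), $\Phi_j(x_0)=0$. Since $c_x$ and $c_{xx}$ are bounded on $\overline U\times\overline V$, the function $\Phi_j$ is finite and semiconvex on $U$. Extending a chain by one pair gives
$$\Phi_j(x')-\Phi_j(x)\ge\kappa\big[c(x',\cdot)-c(x,\cdot)\big]\quad\text{for }(x,\kappa)\text{ admissible and }x'\in U.\tag{2.2}$$
By Alexandrov's theorem [16, Theorem 14.25], $\Phi_j$ is twice differentiable almost everywhere. That is, it has a second order expansion, and its gradient has the corresponding first order expansion.

Let $G_j:=\{x\in G\cap U: z\in\operatorname{int}\operatorname{conv}(S_x\cap V)\}$. Like $G$, this set is Borel: its defining property is witnessed by finitely many rational balls of positive $\mathbb P_x$-mass. For every $j$, remove from $G$ the points of $G_j$ which are not density points of $G_j$, or at which $\Phi_j$ is not twice differentiable. The remaining set $G^*$ differs from $G$ by a Lebesgue null set. By (2.2), if $x\in G^*\cap G_j$ and $(x,\kappa)$ is admissible, then
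$$\nabla\Phi_j(x)=\kappa[c_x(x,\cdot)],\qquad \nabla^2\Phi_j(x)\ge\kappa[c_{xx}(x,\cdot)].\tag{2.3}$$

*Step 2: first order.* Let $x\in G^*$, and let $F\subset\Gamma_x$ be finite and not contained in a hyperplane. Choose $j=(U,V,z)$ with $x\in U$, $F\subset V$ and $z\in\operatorname{int}\operatorname{conv}F$. Then $x\in G_j$, and $z$ is the barycenter of a probability $\kappa$ charging every point of $F$.

For any affine relation $\sigma$ on $F$ and small $\delta$, the pair $(x,\kappa+\delta\sigma)$ is admissible. So (2.3) gives $\sigma[c_x(x,\cdot)]=0$, which means that $c_x(x,\cdot)$ agrees with an affine map on $F$. As $F$ is arbitrary, it agrees with a unique $A_x\in\mathrm{Aff}_d$ on $\Gamma_x$, and by continuity on $S_x$. Every point of $G_j$ belongs to an admissible pair, so
$$A_x(z)=\nabla\Phi_j(x)\quad\text{for all }j=(U,V,z)\text{ and }x\in G^*\cap G_j.\tag{2.4}$$

*Step 3: second order.* Let $x\in G^*$. Choose triples $j_i=(U,V,z_i)$, $0\le i\le d$, with $x\in G_{j_i}$ and $z_0,\dots,z_d$ affinely independent. Let $B_x$ be the affine map with $B_x(z_i)=\nabla^2\Phi_{j_i}(x)$, and let $H_x:=G^*\cap\bigcap_iG_{j_i}$. Then (2.4) gives (ii). As there are countably many triples, $A$ and $B$ are measurable.

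For any other $j=(U,V,z)$ with $x\in G_j$, comparing the expansions along $H_x\cap G_j$ gives $B_x(z)=\nabla^2\Phi_j(x)$. Now let $y\in\Gamma_x$, and complete it into an affine basis $F\subset\Gamma_x$. For rational $z\in\operatorname{int}\operatorname{conv}F$, let $\kappa_z$ be the probability on $F$ with barycenter $z$. By (2.3), $B_x(z)\ge\kappa_z[c_{xx}(x,\cdot)]$. Letting $z\to y$ proves the inequality in (i) on $\Gamma_x$, hence on $S_x$.

*Step 4: rank.* By (ii), $x\mapsto A_x$ is approximately differentiable on $G^*$. It therefore agrees with a $\mathrm C^1$ map outside a set of arbitrarily small measure [6, 3.1.8 and 3.1.16], and the derivatives agree a.e. where the maps do. So it suffices to treat a set $G'\subset G^*$ on which $A=\tilde A$ and $B=\nabla_x\tilde A$, for some $\tilde A\in\mathrm C^1(\mathbb R^d,\mathrm{Aff}_d)$.

The map $\Psi(x,y):=\tilde A_x(y)-c_x(x,y)$ is $\mathrm C^1$ off the diagonal. Let
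$$Z:=\{(x,y):\ y\in E,\ x\ne y,\ \Psi(x,y)=0,\ \operatorname{rank}\Psi_x(x,y)\ge k\}.$$
Near a point of $Z$, apply the implicit function theorem to a non-zero $k\times k$ minor of $\Psi_x$. On $\{\Psi=0\}$, it expresses $k$ coordinates of $x$ as a $\mathrm C^1$ function of $y$ and of the other $d-k$ coordinates. Hence $X(Z)$ is covered by countably many Lipschitz images of subsets of $E\times\mathbb R^{d-k}$, and is Lebesgue null.

For a.e. $x\in G'$, the rank bound thus holds on $S_x\cap E$. This set is dense in $S_x$ for $\mu$-a.e. $x$, and the bound is a closed condition. ∎

### 2.2 Targets of zero length

A *power cost* is a cost $c=\varepsilon|X-Y|^p$ with $\varepsilon=\pm1$, $p>0$ and $p\ne2$. The choice $\varepsilon=-1$ is the minimization problem.

**Theorem 2.4.** *Let $d\ge2$ and let $c$ be a power cost.*

(i) *Assume that $\nu(E)=1$ and $\mathcal H^1(E)=0$, and let $\mathbb P$ be optimal. Then for $\mu$-a.e. $x\in G$, the support of $\mathbb P_x$ consists of exactly $d+1$ affinely independent points.*

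(ii) *Let $\varepsilon(p-2)<0$ and $n\ge d+1$. There is an optimal coupling, with $\mu$ uniform on a ball and $\nu$ carried by $n$ segments, whose kernels all span $\mathbb R^d$ and have exactly $n$ points.*

**Corollary 2.5.** *Let $d\ge2$, let $c$ be a power cost, and let $\nu(E)=1$. Assume one of the following:*

(a) *the Cartesian power $E^d$ satisfies $\mathcal H^1(E^d)=0$;*

(b) *$d=2$, $p=1$, $\nu$ is compactly supported, and $\mathcal H^1(E)=0$.*

*Then the optimal coupling is unique, and $\operatorname{supp}\mathbb P_x$ is affinely independent for $\mu$-a.e. $x$.*

Condition (a) holds when $E$ has packing dimension below $1/d$, because $\dim_HE^d\le d\dim_PE$. The case of a countable $E$ is [8, Theorem 2.15]. Both results are proved in Subsection 3.1.

### 2.3 Targets of intermediate dimension

Consider a radial cost $c=\phi(|Y-X|^2/2)$, with $\phi$ of class $\mathrm C^2$ on $(0,\infty)$. With $\eta:=y-x$ and $t(\eta):=\phi'(|\eta|^2/2)$, we have
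$$c_x=-t(\eta)\,\eta,\qquad c_{xx}=t(\eta)I_d+\phi''(|\eta|^2/2)\,\eta\eta^{\top}.\tag{2.5}$$
The first order condition allows the support to contain whole spheres [5, Theorem 2.20], and it does not see the sign of the cost. The second order condition does.

**Theorem 2.6.** *Let $c$ be radial and let $\mathbb P$ be optimal.*

(i) *Assume that $\nu(E)=1$ and $\mathcal H^k(E)=0$ for some integer $1\le k<d$. Then for $\mu$-a.e. $x\in G$, the function $t$ takes at most $\frac{d(d+1)}{d-k}$ values on $S_x-x$.*

(ii) *If $\phi''>0$, then for $\mu$-a.e. $x\in G$, distinct jumps have distinct lengths. Under both assumptions, $|S_x|\le\frac{d(d+1)}{d-k}$.*

For power costs, $\phi''>0$ means $\varepsilon(p-2)>0$. So in the minimization of the distance, spanning kernels with $2d$ points require $\mathcal H^k(E)>0$ for all integers $1\le k<(d-1)/2$. The proof is in Subsection 3.2.

### 2.4 Arbitrary targets

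For $p>1$, $p\neq2$, let $\beta:=\min(1,p-1)/|p-2|$. Define
$$N_d(p):=\begin{cases}2d&\text{if }p\le1,\\ 2d-1+2\min\{d,\lceil\beta\rceil\}&\text{if }p>1.\end{cases}$$

**Theorem 2.7.** *Let $c$ be a power cost.*

(i) *If $\mathbb P$ is optimal, then for $\mu$-a.e. $x\in G$ the jumps at $x$ have at most $N_d(p)$ distinct lengths. If $\varepsilon(p-2)>0$, then $|S_x|\le N_d(p)$.*

(ii) *For either sign, there is an optimal coupling between compactly supported, absolutely continuous marginals whose kernels all span $\mathbb R^d$ and have $N_d(p)$ jumps, of distinct lengths.*

The proof is in Subsection 3.3.

**Remark 2.8.** Conjugate exponents have the same $N_d$. For $d\ge2$, we have $N_d(p)=2d+1$ exactly when $p\in(1,\frac32]\cup[3,\infty)$. As $p$ approaches $2$, the number rises in steps of two up to $4d-1$.

The counts of lengths for $p\le\frac32$ and $p\ge3$ are those of [5, Theorem 2.22], and we follow its use of Descartes' rule. That theorem also asserts the value $2d+1$ on $(\frac32,\frac85)\cup(\frac83,3)$, where the correct value is $2d+3$. The conjecture of [5, Remark 2.24], that $2d+1$ persists on $[\frac85,\frac83]\setminus\{2\}$, fails for every such $p$ and every $d\ge2$.

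## 3 Proofs of the main results

We use the following construction twice. Let $T_1,\dots,T_n$ be continuous near $0$, with distinct values $T_i(0)$ and $0\in\operatorname{int}\operatorname{conv}\{T_i(0)\}$. Write $0$ as a convex combination of the $T_i(0)$ with positive weights. Adjusting the weights of an affine basis gives continuous positive weights $\lambda_i(x)$ of sum one, with $\sum_i\lambda_i(x)T_i(x)=x$ on a small ball $U$. With $\mu$ uniform on $U$, we obtain the martingale coupling
$$\mathbb P(dx,dy)=\mu(dx)\sum_{i=1}^n\lambda_i(x)\delta_{T_i(x)}(dy).\tag{3.1}$$

### 3.1 Proof of the simplex property

**Proof of Theorem 2.4.** (i) By Theorem 2.2 with $k=1$, both $c_x(x,\cdot)$ and $c_{xx}(x,\cdot)$ agree with affine maps on $S_x$. Setting $s(\eta):=|\eta|^{p-2}$, this says that
$$s(\eta)\,\eta\qquad\text{and}\qquad s(\eta)\Big(I_d+(p-2)\frac{\eta\eta^\top}{|\eta|^2}\Big)\tag{3.2}$$
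agree with affine maps on $S_x-x$. Taking the trace, so does $s$, since $d+p-2>0$.

Suppose that $S_x-x$ is affinely dependent, and let $F$ be a minimal dependent subset. The affine relations on $F$ are the multiples of a single $\sigma$, which charges every point of $F$. Since $s$ and $s\eta$ are affine on $F$, the measure $s\sigma$ is an affine relation too. So $s$ is constant on $F$, and hence so is $|\eta|$.

The second map in (3.2) now gives $\sigma[\eta\eta^\top]=0$. Thus $\eta_i\sigma$ is an affine relation for every coordinate $i$, and every coordinate is constant on $F$. This is absurd.

So $S_x$ is affinely independent, and has $d+1$ points by (1.1). If $x$ belonged to the support, it would then be an atom of $\mathbb P_x$. This is excluded because $\mathbb P_x[E]=1$ and $x\notin E$ for $\mu$-a.e. $x$.

(ii) We adapt the unit jumps of [8, Example 2.16]. Choose distinct unit vectors $u_1,\dots,u_n$ with $0$ in the interior of their convex hull, and let
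$$T_i(x):=\Big(x\cdot u_i+\sqrt{1-|x|^2+(x\cdot u_i)^2}\Big)u_i .$$
Then $|T_i(x)-x|=1$, and the second marginal $\nu$ of (3.1) is carried by $n$ segments. Every $\mathbb P'\in\mathcal M(\mu,\nu)$ satisfies $\mathbb P'[|Y-X|^2]=\nu[|\cdot|^2]-\mu[|\cdot|^2]=1$. Here $\phi$ is concave, so Jensen's inequality gives $\mathbb P'[c]\le\phi(1/2)=\mathbb P[c]$. ∎

**Proof of Corollary 2.5.** Let $\mathbb P$ be optimal. In case (a), $\mathcal H^1(E)=0$ by projection. If $\mathbb P_x$ is concentrated on the intersection of $E$ with a hyperplane, then by Carathéodory's theorem $x$ is a convex combination of $d$ points of $E$. Such points $x$ lie in a locally Lipschitz image of $E^d\times\mathbb R^{d-1}$, which is Lebesgue null. So $\mu(G)=1$, and Theorem 2.4 applies at almost every point.

In case (b), $\mu$ and $\nu$ are mutually singular. By [8, Theorem 2.14], for the planar distance cost with $\mu$ absolutely continuous and $\nu$ compactly supported, $\operatorname{supp}\mathbb P_x$ is then a.e. the set of extreme points of its convex hull. So it has at most two points for $x\notin G$, and Theorem 2.4 covers $x\in G$.

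Finally, the average of two optimal couplings is optimal, so its kernels have affinely independent supports. A probability on such a set is determined by its barycenter. Hence the two couplings coincide. ∎

### 3.2 Proof of the bounds for radial costs

**Proof of Theorem 2.6.** Write $-A_x(x+\eta)=K\eta+b$, where the matrix $K$ and the vector $b$ depend on $x$. By (2.5),
$$t(\eta)\,\eta=K\eta+b\quad\text{for all }\eta\in S_x-x.\tag{3.3}$$

(i) Write $B_x(x+\eta)=B^0+\sum_{j=1}^d\eta_jB^j$. Define a linear map $\mathcal T$ on $(\mathbb R^d)^{d+1}$ by
$$(\mathcal Tv)_0:=\sum_{j=0}^dB^jv_j,\qquad(\mathcal Tv)_i:=b_iv_0+\sum_{j=1}^dK_{ij}v_j,\quad1\le i\le d.$$
Let $\eta$ be a jump. By Theorem 2.2 (iii) and (2.5), the matrix $B_x(x+\eta)-t(\eta)I_d$ has rank at most $k$. For $w$ in its kernel, set $v:=(w,\eta_1w,\dots,\eta_dw)$. Then (3.3) gives $\mathcal Tv=t(\eta)v$.

So every value of $t$ on $S_x-x$ is an eigenvalue of $\mathcal T$ of multiplicity at least $d-k$. As $\mathcal T$ acts on a space of dimension $d(d+1)$, the bound follows.

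(ii) Suppose that two distinct jumps have the same length, and let $\tau$ be their common value of $t$. By (3.3), $K-\tau I_d$ is singular and $b$ lies in its image. A unit vector $w$ orthogonal to this image satisfies
$$w\cdot\big(A_x(y)+\tau(y-x)\big)=0\quad\text{for all }y\in\mathbb R^d.\tag{3.4}$$
It suffices to show that the set of $x\in G^*$ for which (3.4) has a solution $(\tau,w)$ with $|w|=1$ is Lebesgue null.

Suppose it is not. By measurable selection and Lusin's theorem, there is a solution depending continuously on $x$ on a compact set $Z\subset G^*$ of positive measure. Let $x$ be a density point of $Z$, with solution $(\tau,w)$. Choose $x_n\to x$ in $Z\cap H_x$ such that $(x_n-x)/\delta_n\to w$, where $\delta_n:=|x_n-x|>0$. The corresponding solutions $(\tau_n,w_n)$ converge to $(\tau,w)$.

Let $\eta$ be a jump at $x$ with $w\cdot\eta\neq0$, and let $y:=x+\eta$. Since $A_x(y)=-t(\eta)\eta$, equation (3.4) forces $t(\eta)=\tau$. By Theorem 2.2 (ii),
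$$A_{x_n}(y)=-\tau\eta+\delta_nB_x(y)w+o(\delta_n).$$
Inserting this in (3.4) at $x_n$, and using Theorem 2.2 (i) with (2.5), we get
$$\lim_n\frac{\tau-\tau_n}{\delta_n}\,w_n\cdot\eta=w\cdot B_x(y)w-\tau\ \ge\ \phi''(|\eta|^2/2)\,(w\cdot\eta)^2>0.$$
So for large $n$, $\tau-\tau_n$ has the strict sign of $w\cdot\eta$. By (1.1), both signs occur among the jumps, a contradiction.

The last claim follows because $t$ is a strictly increasing function of the length. ∎

### 3.3 Proof of the exact count for power costs

Let $\alpha:=2/(p-2)$. For a matrix $K$ and a vector $b$, set
$$q(s):=\det(sI_d-K),\qquad P(s):=|\operatorname{adj}(sI_d-K)\,b|^2,\qquad\chi(s):=s^\alpha q(s)^2-P(s).$$

**Lemma 3.1.** *If all the eigenvalues of $K$ are real and positive and $b\ne0$, then $\chi$ has at most $N_d(p)$ positive roots, counted with multiplicity.*

**Proof.** By Descartes' rule for real exponents [10], this number is at most the number $V$ of sign changes in the coefficients of $\chi$, ordered by exponent.

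The function $s^\alpha q^2$ has the exponents $\alpha,\alpha+1,\dots,\alpha+2d$, with non-zero alternating coefficients, the two extreme ones being positive. The polynomial $P$ has degree $2d-2$, leading coefficient $|b|^2$, and $P(0)>0$. Since $\alpha\neq0$, it follows that $\chi\not\equiv0$.

Let $e$ be the number of integers of $[0,2d-2]$ outside $[\alpha,\alpha+2d]$. We claim that $V\le2d+e$. If $\alpha\in\mathbb Z$, this holds because $\chi$ has at most $2d+1+e$ terms. Otherwise, each interval $[\alpha+j,\alpha+j+1]$ with $0\le j<2d$ contains at most one exponent of $P$, and so contributes exactly one sign change. Each of the $e$ remaining exponents adds at most one.

If $p\le1$, then $-2\le\alpha<0$ and $e=0$. If $p>2$, then $\alpha=2\beta$, and if $1<p<2$, then $\alpha=-2-2\beta$. In these last two cases,
$$e=\min\{2d-1,\lceil2\beta\rceil\}\le2\min\{d,\lceil\beta\rceil\}.$$
Moreover, one extreme term of $\chi$ then comes from $s^\alpha q^2$ and the other from $-P$. They have opposite signs, so $V$ is odd. Hence $V\le N_d(p)$. ∎

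**Proof of Theorem 2.7.** (i) After rescaling $K$ and $b$, equation (3.3) reads $s\eta=K\eta+b$, with $s=|\eta|^{p-2}$. By (1.1), there is a centered probability $\kappa$ on finitely many jumps which span $\mathbb R^d$. Then
$$\kappa[s\,\eta\eta^\top]=K\,\kappa[\eta\eta^\top].$$
So $K$ is a product of two positive definite matrices, and its eigenvalues are real and positive.

If $b=0$, every value of $s$ is an eigenvalue, so there are at most $d$ values. Otherwise $q(s)\eta=\operatorname{adj}(sI_d-K)b$ and $|\eta|^2=s^\alpha$, so $\chi(s)=0$ and Lemma 3.1 applies. The bound on $|S_x|$ follows from Theorem 2.6 (ii).

(ii) Let $N:=N_d(p)$.

*Step 1: a curve with $N$ roots.* We construct
$$\eta(s)=\sum_{j=1}^d\frac{a_j}{s-\gamma_j},$$
with $(a_j)$ a basis of $\mathbb R^d$ and $0<\gamma_1<\dots<\gamma_d$, such that
$$|\eta(s)|=s^{1/(p-2)}\tag{3.5}$$
has at least $N$ positive roots, including one in each component of $(0,\infty)\setminus\{\gamma_1,\dots,\gamma_d\}$.

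First let $p>2$. Let $m:=\min\{d,\lceil\beta\rceil\}-1$, so that $m<\beta$ and $m<d$. For $a>0$ and $0<\delta<1/(2d)$, set
$$q(s):=\prod_{j=1}^d(s-j),\qquad v_0(s):=a\prod_{j=1}^m(s-j\delta),\qquad D(s):=|v_0(s)|-s^{1/(p-2)}|q(s)|.$$
Fix $a$ so small that $D<0$ at $\frac12,\frac32,\dots,d+\frac12$ for all such $\delta$. Clearly $D>0$ at $1,\dots,d$, and $D<0$ at $\delta,\dots,m\delta$. At the points $(j+\frac12)\delta$, $0\le j\le m$, we have $D\ge a(\delta/2)^m-O(\delta^\beta)$, which is positive for small $\delta$. Along these test points, $D$ changes sign $2m+2d+1=N$ times.

These strict inequalities persist when $|v_0|$ is replaced by $|v|$, where
$$v(s):=(v_0(s)+\theta,\ \theta s,\ \dots,\ \theta s^{d-1})$$
and $\theta>0$ is small. The components of $v$ form a basis of the polynomials of degree less than $d$. Hence $\eta:=v/q$ has the required form, with $\gamma_j=j$.

For $p\le1$, take $v_0:=a$ and only the test points $\frac12,1,\frac32,\dots,d+\frac12$. This gives $2d$ roots.

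For $1<p<2$, let $\tilde\eta$ be the curve built for the conjugate exponent, which has the same $\beta$. Set $\eta(s):=s^{-1}\tilde\eta(1/s)$. This curve has the required form, with poles $1/j$. Since $1/(p-2)=-1-\beta$, the roots of (3.5) are the inverses of the roots for $\tilde\eta$.

*Step 2: a non-degenerate first order set.* Define $K$ by $Ka_j=\gamma_ja_j$, and let $b:=\sum_ja_j$. Then $(sI_d-K)\eta(s)=b$. With $q$ now the characteristic polynomial of $K$, we have $\chi=q^2(s^\alpha-|\eta|^2)$. By Lemma 3.1, equation (3.5) has exactly $N$ roots, all simple. Their images $y_1,\dots,y_N$ under $\eta$ have distinct non-zero lengths, and they are zeros of
$$\Theta(y):=|y|^{p-2}y-Ky-b.$$
Let $\zeta$ be the gradient of $|\cdot|^{p-2}$ at such a point $\eta(s)$. Using $(sI_d-K)\eta'=-\eta$, we find $\nabla\Theta=(sI_d-K)(I_d-\eta'\zeta^\top)$. As the root is simple,
$$\det\nabla\Theta=q(s)\,\frac{d}{ds}\big(s-|\eta(s)|^{p-2}\big)\ne0 .$$

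Next, choose roots $s_0<\gamma_1<s_1<\dots<\gamma_d<s_d$, and let $\omega(s):=\prod_i(s-s_i)$. The numbers $\lambda_i:=q(s_i)/\omega'(s_i)$ are positive. For a polynomial $R$ of degree at most $d$, the sum $\sum_iR(s_i)/\omega'(s_i)$ is its coefficient of $s^d$. Applying this to $q$ and $q\eta$ gives $\sum_i\lambda_i=1$ and $\sum_i\lambda_i\eta(s_i)=0$. The vectors $\eta(s_i)$ span $\mathbb R^d$, because the components of $q\eta$ are independent polynomials of degree less than $d$. Hence $0\in\operatorname{int}\operatorname{conv}\{y_1,\dots,y_N\}$.

*Step 3: the coupling.* This is the converse construction of [5, Theorem 2.2 (ii)], which we recall. Let $A(y):=-\varepsilon p\,(Ky+b)$, so that $A-c_x(0,\cdot)=\varepsilon p\,\Theta$. Let
$$\ell(x,y):=x\cdot A(y)+\tfrac M2|x|^2,\qquad\text{with }MI_d>c_{xx}(0,y_i)\text{ for all }i.$$
By Step 2 and the implicit function theorem, the equation $\ell_x=c_x$ defines local diffeomorphisms $y=T_i(x)$ with $T_i(0)=y_i$. Let $U$ be a small ball around $0$, and let $\mathbb P$ be given by (3.1). Its second marginal $\nu$ is absolutely continuous.

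For $y$ near $y_i$, the function $(c-\ell)(\cdot,y)$ is concave on $\overline U$. So with $\psi(y):=\max_{\overline U}(c-\ell)(\cdot,y)$, we have $c\le\ell+\psi(Y)$ on $U\times\mathbb R^d$, with equality on the graphs of the $T_i$. As $\ell$ is affine in $y$, every $\mathbb P'\in\mathcal M(\mu,\nu)$ satisfies
$$\mathbb P'[c]\le\int\ell(x,x)\,\mu(dx)+\nu[\psi]=\mathbb P[c].$$
Thus $\mathbb P$ is optimal. For $U$ small, its kernels span $\mathbb R^d$ and their $N$ jumps have distinct lengths. ∎

## 4 Numerical example

The excess over $2d+1$ can be checked by hand. Take $d=2$ and $p=11/4$, so that $\beta=4/3$. Let $\eta=v/q$, with
$$q(s)=(s-1)(s-2),\qquad v(s)=\big((s-10^{-6})/10,\ 10^{-9}\big).$$
The rounded values of the two sides of (3.5), multiplied by $|q|$, are as follows.

| $s$ | $10^{-9}$ | $10^{-6}$ | $8\cdot10^{-6}$ | $1/2$ | $1$ | $3/2$ | $2$ | $3$ |
|---|---|---|---|---|---|---|---|---|
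| $\lvert v\rvert$ | $10^{-7}$ | $10^{-9}$ | $7\cdot10^{-7}$ | $0.05$ | $0.1$ | $0.15$ | $0.2$ | $0.3$ |
| $s^{4/3}\lvert q\rvert$ | $2\cdot10^{-12}$ | $2\cdot10^{-8}$ | $3.2\cdot10^{-7}$ | $0.30$ | $0$ | $0.43$ | $0$ | $8.7$ |

The order of the two rows reverses seven times, so the optimal coupling of Subsection 3.3 splits every point into seven. The jumps have very different sizes, which may explain why the random experiments of [5, Section 4] did not find such configurations.
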